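# How Uncomputable Is Defensive Universal Learning?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines which oracles allow a learner to compete with every computable expert against an arbitrary adaptive adversary. With bandit feedback, an oracle computes a Hannan-consistent master if and only if it computes lists of $N^{o(1)}$ strings such that every computable sequence eventually has its first $N$ bits on the $N$th list. We give exact conditions of the same kind for full observation, for prescribed regret rates, and for reactive environments. We then show that these conditions differ. There are oracles relative to which (a) all computable sequences can be predicted with logarithmically many errors, but no master is consistent, (b) consistency is possible with full observation but not with bandit feedback, although there are only two actions, and (c) regret $\sqrt T\log T$ is attainable, but no rate $T^{1-\varepsilon}$ is attainable in reactive environments. Regret $O(\sqrt T)$ requires a high or PA oracle, while every sufficiently regular computable rate between $\sqrt T$ and $T$ is the best possible one for some oracle.

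**Keywords.** Expert advice, universal learning, bandits, reactive environments, Turing degrees.

## 1 Introduction

A master algorithm for countably many experts becomes a universal learner once it is given all programs as experts. Poland and Hutter [23] carried this out for bandit feedback, adaptive adversaries and reactive environments. Their learner is defensive: unlike Solomonoff prediction and AIXI, it does not assume that the environment is computable. It is not computable itself, however, since it has to know which experts halt. A time limit restores computability, but gives up the experts that are too slow.

How much of the halting problem is really needed? By a theorem of Jockusch [14], an oracle can list total strategies that include all computable ones exactly when it is high or of PA degree (see Section 5). Such an oracle suffices, but nothing obliges a master to keep a list of experts. Related questions have been studied for other tasks. Adleman and Blum [1] showed that exactly the high oracles identify all computable functions in the limit. Leike and Hutter [18] located Solomonoff induction and AIXI in the arithmetical hierarchy. Computable online classification is treated in [13, 17], and Kalociński and Steifer [17] characterize its agnostic version on the instance space $\mathbb N$ by the effective enumerability of a superclass. To our knowledge, the question has not been asked for regret against all computable experts.

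In this paper, we answer it in terms of a single quantity. Let the oracle put the binary strings of each length $N$ in some order, and consider the position of the first $N$ bits of a computable sequence. Each task below is solvable with the oracle if and only if the stated position can be achieved for every computable sequence ($\alpha$ is rational).

| Task | Position |
|---|---|
| Consistency, full observation | $N^{o(1)}$ |
| Consistency, bandit feedback | $N^{o(1)}$, with one oracle-computable bound eventually valid for each sequence |
| Regret $O(T^\alpha)$, $\frac12\le\alpha<1$ | $\exp O\big((\log N)^{2\alpha-1}\big)$ |
| Reactive regret $O(T^\alpha)$, $\frac23\le\alpha<1$ | $O\big((\log N)^{3\alpha-2}\big)$ |

We also construct oracles that separate these tasks. Thus adversarial losses, bandit feedback and reactivity each demand strictly more from the oracle. Our masters are adaptations of known bandit algorithms [3, 4, 21]. The main work lies in the converse, which extracts short lists from an arbitrary master, and in the separations. The closest precedents for these two steps are the use of list decoding by Monin and Nies [20] and the construction of a compression function without PA degree by Greenberg, Miller and Nies [12].

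Section 2 describes the setup and the basic master. Section 3 characterizes learning against adaptive adversaries, and Section 4 does the same for reactive environments. Section 5 compares the resulting classes of oracles. Section 6 closes with a discussion.

## 2 The master algorithm

**Setup.** There are two actions, 0 and 1. At each step $t=1,2,\dots$, an adversary who knows the past actions fixes losses $\ell_t(0),\ell_t(1)\in\{0,1\}$. The master then plays $a_t$ and suffers $\ell_t(a_t)$. In the *bandit game* it sees only this loss, and in the *full observation game* it sees both. The adversary need not be computable. We take it to be deterministic, since a randomized adversary is a mixture of deterministic ones.

The *history* is the sequence of pairs $(a_s,\ell_s(a_s))$ so far. An *expert* is a total computable map $e$ from histories to actions. Writing $e_t$ for its recommendation at step $t$, the regret is
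$$R_T(e)=\sum_{t\le T}\big(\ell_t(a_t)-\ell_t(e_t)\big).$$
A master is *consistent* if $\limsup_T R_T(e)/T\le0$ almost surely, for every expert and every adversary. It has *rate* $f$ if for every expert $e$ there is a constant $C_e$ with $\mathbf E R_T(e)\le C_ef(T)$ for all large $T$ and all adversaries. We describe rates by *gauges*. These are computable nondecreasing integer functions with $1\le g(n)\le n$, $g(n)=o(n)$ and $g(2n)=O(g(n))$.

**Oracles.** An *$A$-master* is a probabilistic Turing machine with oracle $A$ which, whatever feedback it receives, outputs each next action with probability one. The probabilities of its finite plays are uniformly $A$-computable reals, because they can be approximated from below and sum to one.

**Rankings and traces.** For $n\ge1$, let $X_n$ be the set of binary strings of length $N=2^n$. Write $x[n]\in X_n$ for the corresponding prefix of an infinite sequence $x$. A *ranking* puts each $X_n$ in a linear order, and $r(u)\ge1$ denotes the position of $u$. A *trace* is a sequence of sets $S_n\subseteq X_n$ such that, for every computable $x$, we have $x[n]\in S_n$ for all large $n$.

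It will be enough to construct these objects when $n$ is a power of 8. For other $n$, let $n^+<8n$ be the next such power. Take the prefixes of the members of $S_{n^+}$, or order $X_n$ by the best rank of an extension in $X_{n^+}$. Then $|S_n|\le|S_{n^+}|$ and $r(x[n])\le r(x[n^+])$.

**Candidates.** The master plays the first step arbitrarily and then works in phases. For $m=1,2,4,\dots$, phase $m$ consists of the steps $m+1,\dots,2m$. List all histories by increasing length, and let $x_e$ be the computable sequence of the recommendations of $e$ on them. Fewer than $2^{4m}$ histories are shorter than $2m$, so $x_e[4m]$ determines $e$ during phase $m$. We therefore regard every $u\in X_{4m}$ as a *candidate* strategy, with recommendations $u_t$. Given a ranking, its prior weight is $w(u)=1/\big(r(u)(r(u)+1)\big)$. Figure 1 shows the resulting master, which is Exp4 [4] with implicit exploration [21].

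> For each step $t$ of phase $m$:
> - give candidate $u$ probability proportional to $w(u)\exp\big(-\eta\sum_{m<s<t}\hat\ell_s(u_s)\big)$;
> - let $p_t(a)$ be the total probability of the candidates recommending $a$, and play $a_t\sim p_t$;
> - set $\hat\ell_t(a_t)=\ell_t(a_t)/(p_t(a_t)+\eta)$ and $\hat\ell_t(1-a_t)=0$.

**Fig. 1.** The bandit master. The learning rate $\eta\in(0,1]$ is chosen in the proof of Theorem 5.

## 3 Analysis against an adaptive adversary

Lemma 1 turns a ranking into a regret bound. Lemmas 2–4 lead back from an arbitrary master to a ranking, along the chain
$$\text{small regret}\ \Rightarrow\ \text{computable prefixes have low scores}\ \Rightarrow\ \text{they have low ranks}.$$

We use the standard inequality for exponential weights (see e.g. [8]). If $\sum_v w(v)\le1$, the losses $z_t(v)$ are nonnegative, and $\pi_t(v)\propto w(v)\exp(-\eta\sum_{s<t}z_s(v))$, then for every $u$,
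$$\sum_t\langle\pi_t,z_t\rangle\le\sum_tz_t(u)+\frac{\ln(1/w(u))}{\eta}+\frac\eta2\sum_t\langle\pi_t,z_t^2\rangle.\tag{1}$$

**Lemma 1.** [Low rank gives small regret] *Fix a candidate $u$ and $\delta\in(0,1)$. With probability at least $1-3\delta$, the regret against $u$ accumulated since the start of phase $m$ is, throughout the phase, at most*
$$\frac{2\ln(r(u)+1)+4\ln(1/\delta)}{\eta}+3\eta m.$$

*Proof.* Apply (1) to $z_t(v)=\hat\ell_t(v_t)$. Here $\langle\pi_t,z_t\rangle=\ell_t(a_t)-\eta\hat\ell_t(a_t)$ and $\langle\pi_t,z_t^2\rangle\le\hat\ell_t(a_t)$. Hence, over any initial part of the phase,
$$\sum_t\ell_t(a_t)\le\sum_t\hat\ell_t(u_t)+\frac{2\ln(r(u)+1)}\eta+\frac{3\eta}2\sum_t\big(\hat\ell_t(0)+\hat\ell_t(1)\big).$$
Let $b_t$ be any action determined by the past. Since $e^{\eta/(p+\eta)}\le1+\eta/p$ for $p>0$, the conditional expectation of $e^{\eta\hat\ell_t(b_t)}$ is at most $1+\eta\ell_t(b_t)$. So $\exp\big(\eta\sum_t(\hat\ell_t(b_t)-\ell_t(b_t))\big)$ is a supermartingale, and the probability that it ever exceeds $1/\delta$ is at most $\delta$. Use this for $b_t=u_t$, $b_t=0$ and $b_t=1$, and recall that $\eta\le1$. ∎

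For the converse, a game of $O(n)$ steps has to tell apart strings of $2^n$ bits. We achieve this by letting the adversary choose a hash function. Call a word in $\{0,1\}^n$ a *$d$-block word* if it is constant on each of its first $d$ blocks of length $\lfloor n/d\rfloor$ and zero afterwards.

**Lemma 2.** [Hashing] *From $n$ one can compute a list $\mathcal H_n$ of at most $2^{6n}$ maps $H:X_n\to\{0,1\}^n$ such that for all $1\le d,b\le n$ and all nonempty $U\subseteq X_n$:*

*(i) if $|U|=4^d$, then some $H(U)$ contains every $d$-block word;*

*(ii) if $|U|^2\le2^b$, then some $H$ is injective on $U$ and takes only values of period $b$.*

*Proof.* Fix $U$. A uniformly random map into the $d$-block words fails (i) with probability at most $2^de^{-2^d}\le\frac12$. A uniformly random map into the words of period $b$ fails (ii) with probability at most $|U|^22^{-b-1}\le\frac12$. In both cases $|U|\le4^n$, so there are at most $2^{8^n}$ sets to consider. By the union bound, some $8^n+1$ maps serve all of them, for a given $d$ or $b$. The total is $2n(8^n+1)\le2^{6n}$, and exhaustive search finds a suitable list. ∎

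With each computable sequence $x$ we associate an expert $e^x$. For $n$ a power of 8, it reads the losses observed in steps $n+1,\dots,7n$ as the index of a map $H\in\mathcal H_n$. In the *test steps* $7n+1,\dots,8n$ it plays the word $H(x[n])$. In all other situations it plays 0. Its behavior in steps $n+1,\dots,8n$ depends on $x$ only through $u=x[n]$, so we also write $e^u$. The adversary can *announce* any $H$, without causing regret, by giving both actions the same losses.

Now fix an $A$-master. An *opening* $\nu$ is an adversary for a finite number $|\nu|$ of steps. For $|\nu|\le n$, consider the adversaries that begin with $\nu$ and then assign zero losses up to step $n$. The *score* $s_\nu(u)$ of $u\in X_n$ is the largest expected regret against $e^u$ that they can cause in steps $n+1,\dots,8n$. Define $\rho_\nu(n)$ in the same way for the expert that always plays 0. Both are nonnegative, and as finite maxima they are $A$-computable reals. Moreover,
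$$s_\nu(x[n])\le|\nu|+\max\{\mathbf ER_{8n}(e^x):\text{the adversary begins with }\nu\},\tag{2}$$
and likewise for $\rho_\nu(n)$.

The first part of the next lemma uses the block argument of [6]. The second uses an adversary that withdraws a reward once it is discovered, an idea found in lower bounds for model selection [19].

**Lemma 3.** [Few strings have low scores] *Let $1\le d\le n$ and $U\subseteq X_n$ with $|U|=4^d$.*

*(i) In both games, some $u\in U$ has $s_\nu(u)\ge\sqrt{nd}/5$.*

*(ii) In the bandit game, if $d\ge16\rho_\nu(n)$, then some $u\in U$ has $s_\nu(u)\ge n/32$.*

*Proof.* Announce the map of Lemma 2(i), so that every $d$-block word is played by some $e^u$ with $u\in U$. The blocks have length $B=\lfloor n/d\rfloor\ge n/(2d)$. Losses after the last block are zero.

(i) In each step of the blocks, a fair coin decides which action has loss 1 and which has loss 0. The master's expected loss is $dB/2$. A sum $W$ of $B$ random signs satisfies $\mathbf E|W|\ge(\mathbf EW^2)^{3/2}(\mathbf EW^4)^{-1/2}\ge\sqrt{B/3}$. So the best block word beats the master by at least $\frac d2\sqrt{B/3}\ge\sqrt{nd}/5$ on average. Fix coins for which the advantage is at least this average.

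(ii) Mark each block independently with probability $\frac14$. The loss of action 0 is a fresh fair coin in every step. Action 1 has loss 0 if the block is marked and the master has not yet played 1 in it, and has loss 1 otherwise. Call a block *probed* if the master plays 1 in it, and let $Q$ be the expected number of probed blocks.

Until it probes a block, the master has seen nothing that depends on the mark of this block. Hence the first play of 1 in a block has expected loss $\frac34$, and later ones have loss 1. The master's expected loss is therefore at least $dB/2+Q/4$. Comparison with action 0 gives $Q\le4\rho_\nu(n)\le d/4$.

Now consider the word that is 1 exactly on the marked blocks. It loses nothing on marked blocks that are not probed, and on average $Q/4$ blocks are both marked and probed. Its expected loss is thus at most $\frac{3d}4\cdot\frac B2+\frac Q4B\le\frac7{16}dB$. It beats the master by at least $dB/16\ge n/32$ on average. Fix the marks and coins accordingly. ∎

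Consistency asserts no uniformity over adversaries. The following version of the locking argument of Blum and Blum [7] supplies what we need. Call $\nu$ an *$(e,\varepsilon)$-lock* if $\mathbf ER_T(e)\le\varepsilon T$ for all $T>|\nu|$ and all adversaries beginning with $\nu$. Extensions of locks are locks.

**Lemma 4.** [Locking] *If the master is consistent, then for every expert $e$ and every $\varepsilon>0$, each opening extends to an $(e,\varepsilon)$-lock.*

*Proof.* Otherwise we can extend the opening infinitely often, each time up to a later step $T$ with $\mathbf ER_T(e)>\varepsilon T$. This defines a single adversary. Since $R_T(e)/T\le1$, Fatou's lemma gives $\limsup\mathbf ER_T(e)/T\le\mathbf E\limsup R_T(e)/T\le0$, a contradiction. ∎

**Theorem 5.** [Universal learning against an adaptive adversary] *Let $A$ be any oracle.*

*(i) A consistent $A$-master exists in the full observation game if and only if $A$ computes a ranking with $\log r(x[n])=o(n)$ for every computable $x$.*

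*(ii) A consistent $A$-master exists in the bandit game if and only if $A$ computes a trace with $\log|S_n|=o(n)$.*

*(iii) Let $g$ be a gauge. In either game, an $A$-master of rate $\sqrt{Tg(T)}$ exists if and only if $A$ computes a ranking with $\log r(x[n])=O(g(n))$ for every computable $x$.*

*Proof of sufficiency.* Fix an expert $e$, and put $u=x_e[4m]$ in phase $m$.

(iii) Use Fig. 1 with $\eta=\sqrt{g(m)/m}$. Integrating the tail bound of Lemma 1 gives expected regret $O(\sqrt{mg(m)})$ for every initial part of the phase. Sum over the phases.

(ii) Rank the members of $S_n$ first. Let $d_m=\min\{m,\ln(1+|S_{4m}|)+\sqrt m\}=o(m)$ and $\eta=\sqrt{d_m/m}$. For large $m$, Lemma 1 with $\delta=1/m$ bounds the regret throughout the phase by $9\sqrt{md_m}=o(m)$. The failure probabilities are summable over $m=1,2,4,\dots$, so the Borel–Cantelli lemma gives consistency.

(i) For each $j\le m$, run exponential weights on the true losses, with prior $w$ and learning rate $1/j$. Combine these $m$ mixed actions by exponential weights with uniform prior and learning rate $m^{-1/2}$. By (1), the combined mixed action has regret at most
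$$2j\ln(r(u)+1)+\frac m{2j}+\sqrt m(\ln m+1)$$
throughout the phase, for every $j\le m$. As $j$ is arbitrary, the regret is $o(m)$. By Azuma's inequality, sampling the actions adds $o(T)$ almost surely.

*Proof of necessity.* Let $n$ range over the powers of 8. Let $r_\nu$ order $X_n$ by rational approximations of $s_\nu$ with error at most $\frac12$. All strings ranked before $u$ have score at most $s_\nu(u)+1$. Lemma 3(i), applied to the first $4^d$ strings, therefore gives
$$\min\{n,\lfloor\log_4r_\nu(u)\rfloor\}\le25\,(s_\nu(u)+1)^2/n.\tag{3}$$

(iii) Take the empty opening. By (2), the right side of (3) for $u=x[n]$ is $O(g(n))$, which is less than $n$ for large $n$. The claim follows.

For the other two parts, enumerate all openings as $\nu_1,\nu_2,\dots$, starting with the empty one. Let $I_n=\{i\le n:|\nu_i|\le\sqrt n\}$.

(i) Order $X_n$ by $\min_{i\in I_n}r_{\nu_i}(u)$. The resulting ranking satisfies $r(u)\le n\,r_{\nu_i}(u)$ for all $i\in I_n$. Given a computable $x$ and $0<\varepsilon<1/40$, let $\nu_i$ be an $(e^x,\varepsilon)$-lock. Then (2) and (3) yield $\limsup_n\frac1n\log_4r(x[n])\le1600\,\varepsilon^2$. Let $\varepsilon\to0$.

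(ii) For $i\in I_n$, consider the openings $\nu_k$ with $k\in I_n$ that extend $\nu_i$, including $\nu_i$ itself. Choose one of them, $\nu=\nu(i,n)$, which minimizes $\rho_\nu(n)$ up to an error of 1. Compute a set $S_{n,i}$ with
$$\{u:s_\nu(u)<n/64\}\subseteq S_{n,i}\subseteq\{u:s_\nu(u)<n/32\}.$$
Fix $i$. Lemma 4 for the constant expert, together with (2), shows that $\rho_{\nu(i,n)}(n)=o(n)$. By Lemma 3(ii), $|S_{n,i}|\le2^{o(n)}$.

Let $S_n$ be the union of those $S_{n,i}$ that have at most $2^{n/i}$ elements. For every $k$ we have $|S_n|\le\sum_{i<k}|S_{n,i}|+n2^{n/k}$, so $|S_n|\le2^{o(n)}$.

Finally, let $x$ be computable and let $\nu_i$ be an $(e^x,10^{-3})$-lock. Then $\nu(i,n)$ is also such a lock, so by (2) the score of $x[n]$ is at most $0.008n+\sqrt n$. Hence $x[n]\in S_{n,i}\subseteq S_n$ for large $n$. ∎

## 4 Reactive environments

The regret of Section 3 ignores how the environment would have responded had we followed an expert for longer. This matters, for example, against tit-for-tat [10, 23]. We now compare the master with what an expert achieves once it has had time to steer the environment.

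An *environment* assigns to each history and action the probability that the next loss is 1. Feedback is of bandit type. A sequence $\lambda_t\in[0,1]$ is a *$c$-benchmark* for $e$ if the following holds for all $s<t$: from any possible history of length $s$, following $e$ up to step $t$ has expected loss at most $\lambda_{s+1}+\dots+\lambda_t+c$. This formalizes the finitely controllable tasks of [23]. It also covers policy regret against constant actions when the adversary has bounded memory [2].

A master has *reactive rate* $f$ if, for every expert $e$ and every $c$, its expected loss up to step $T$ exceeds $\sum_{t\le T}\lambda_t$ by at most $O(f(T))$, uniformly over environments and $c$-benchmarks for $e$.

As in [2, 23], our master yields control for whole blocks of steps (Fig. 2). It selects candidates by a weighted form of the implicitly normalized forecaster [3].

> In phase $m$, let $K=g(m)$, $b=\lceil(m/K)^{1/3}\rceil$, $q=\lfloor m/b\rfloor$ and $k(v)=\lceil r(v)/K\rceil$.
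>
> Maintain $D(v)>0$ and $p(v)=qk(v)^2/D(v)^2$ for $v\in X_{4m}$. Start with $D(v)=\theta k(v)^4\sqrt{Kq}$, where $\theta$ makes $\sum_vp(v)=1$.
>
> Repeat $q$ times:
> - draw $I\sim p$, follow candidate $I$ for $b$ steps, and let $y$ be the average loss;
> - set $\hat y(I)=y/p(I)$ and $\hat y(v)=0$ for $v\ne I$;
> - replace each $D(v)$ by $D(v)+\hat y(v)-\kappa>0$, where $\kappa\ge0$ restores $\sum_vp(v)=1$.
>
> Play 0 in the remaining steps.

**Fig. 2.** The reactive master for a gauge $g$.

The number $\kappa$ is unique and computable, because $\sum_v p(v)$ is at most 1 for $\kappa=0$ and increases strictly to infinity.

**Lemma 6.** [Low rank gives small block regret] *For every candidate $u$, the sum of $y-\hat y(u)$ over the first $q'\le q$ blocks has expectation at most $5k(u)^4\sqrt{Kq}$.*

*Proof.* Put $a_v=k(v)\sqrt q$ and $\Psi=D(u)+\sum_va_v^2/D(v)>0$. Each value of $k$ is taken at most $K$ times, and the value 1 exactly $K$ times. So $1\le\theta^2\le2$, and initially $\Psi\le(\sqrt2k(u)^4+2)\sqrt{Kq}$.

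Consider one update, and mark the new values by primes. By convexity of $1/z$, and then by $\frac1{D+z}\le\frac1D-\frac z{D^2}+\frac{z^2}{D^3}$ for $z\ge0$,
$$\frac{a_v^2}{D'(v)}\le\frac{a_v^2}{D(v)+\hat y(v)}+\kappa p'(v)\le\frac{a_v^2}{D(v)}-p(v)\hat y(v)+\frac{p(v)\hat y(v)^2}{D(v)}+\kappa p'(v).$$
When we sum over $v$ and add $D'(u)$, the term $\kappa$ cancels. This leaves
$$y-\hat y(u)\le\Psi-\Psi'+\sum_v\frac{p(v)\hat y(v)^2}{D(v)}.$$
The last sum has conditional expectation at most $\sum_v1/D(v)=\sum_v\sqrt{p(v)}/a_v\le\sqrt{2K/q}$, by Cauchy–Schwarz. Add up over the blocks. ∎

For the converse we need a test in which the master can try only one string at a time. Fix a power $n$ of 8, a string $u\in X_n$, a map $H\in\mathcal H_n$ and a length $b\le n$. Put $q=\lfloor n/b\rfloor$ and $\Delta=1/(2b)$, and fix reals $Z_1,\dots,Z_q$. Let $\operatorname{cl}$ denote clipping to $[0,1]$.

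The environment announces $H$ and divides the first $qb$ test steps into blocks of length $b$. Let $\chi_i=1$ if the master's actions agree with $H(u)$ throughout block $i$, and $\chi_i=0$ otherwise. Put $\chi_0=0$. In block $i$, each loss is 1 with probability $\operatorname{cl}(Z_i-\Delta\chi_{i-1})$. All other losses are zero. Hiding a small gain in noise common to all actions is an idea from [9].

Let $\lambda_t=\operatorname{cl}(Z_i-\Delta)$ in block $i$, and let $\lambda_t$ be the prescribed loss elsewhere. A master that starts following $e^u$ misses the shift in at most two blocks, at a cost of at most $2b\Delta=1$. So $\lambda$ is a 1-benchmark for every $e^x$ with $x[n]=u$.

Take the master's expected excess loss over $\lambda$ at step $8n$, average it over independent standard normal $Z_i$, and maximize over $H$ and $b$. Call the result the *reactive score* $s(u)$. It is an $A$-computable real, since the excess is a polynomial in the clipped values with $A$-computable coefficients.

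**Lemma 7.** [Few strings have low reactive scores] *Let $U\subseteq X_n$ have size $K$, where $n\ge8$ and $4\le K\le n/(2\log_2n)^3$. Then some $u\in U$ has $s(u)\ge K^{1/3}n^{2/3}/80$.*

*Proof.* Take $b=\lceil(n/K)^{1/3}\rceil$. Then $K^2\le2^b$ and $q/K\le b^2$. Take $H$ from Lemma 2(ii). In any block, the master's actions agree with at most one of the words $H(u)$, $u\in U$. Let $M_u$ count the blocks in which they agree with $H(u)$.

Write $\mathbf P_u$ for the joint law of the history and the variables $Y_i=Z_i-\Delta\chi_{i-1}$ in the test for $u$. Write $\mathbf P_0$ for the law when no shift is ever applied. Since $\sum_uM_u\le q$, some $u\in U$ has $\mathbf E_0M_u\le q/K$.

The two laws differ only in the conditional means of the normal variables $Y_i$. By the chain rule, $\mathrm{KL}(\mathbf P_0\|\mathbf P_u)\le\frac12\Delta^2\mathbf E_0M_u\le\frac18$. Pinsker's inequality gives $\mathbf E_uM_u\le q/K+q/4\le q/2$.

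Since $\Delta\le\frac12$,
$$\mathbf E[\operatorname{cl}(Z_i)-\operatorname{cl}(Z_i-\Delta)]\ge\Delta\,\mathbf P(\tfrac12<Z_i<\tfrac32)\ge\Delta/5.$$
Also, $Z_i$ is independent of $\chi_{i-1}$. So the expected excess is at least $b\cdot\frac\Delta5\cdot\frac q2=\frac q{20}\ge\frac n{40b}$. Finally, $b\le2(n/K)^{1/3}$. ∎

**Theorem 8.** [Universal learning in reactive environments] *Let $g$ be a gauge with $g(n)=o(n/\log^3n)$. An $A$-master of reactive rate $g(T)^{1/3}T^{2/3}$ exists if and only if $A$ computes a ranking with $r(x[n])=O(g(n))$ for every computable $x$.*

*Proof.* Given the ranking, use Fig. 2. For $u=x_e[4m]$, the number $k(u)$ is bounded in $m$. The conditional expectation of $b\hat y(u)$ is the expected loss of following $e$ through the block, which exceeds the benchmark by at most $c$. By Lemma 6, the expected excess in any initial part of phase $m$ is at most
$$5k(u)^4b\sqrt{Kq}+cq+b=O(g(m)^{1/3}m^{2/3}).$$
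Sum over the phases.

Conversely, order $X_n$ by approximations of the reactive score with error at most $\frac12$. For computable $x$ there is a $C$ with $s(x[n])\le Cg(n)^{1/3}n^{2/3}$. Choose an integer $C'>80^3(C+1)^3$. If $r(x[n])\ge C'g(n)$ for a large $n$, then Lemma 7 fails for the first $C'g(n)$ strings. ∎

The same gauge bounds the logarithm of the rank in Theorem 5 and the rank itself in Theorem 8.

## 5 The oracles of universal learning

It remains to see which oracles meet these conditions. Let $\varphi_0,\varphi_1,\dots$ be the partial computable functions. A total function $f$ is *diagonally noncomputable* (DNC) if $f(m)\ne\varphi_m(m)$ whenever the latter is defined. An oracle is *PA* if it computes a $\{0,1\}$-valued DNC function. It is *high* if its halting problem decides which $\varphi_i$ are total. A *$\Pi^0_1$ class* is an effectively closed set of binary sequences, or of tuples of them. We use the following known facts; see also [22].

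- **(F1)** A high or PA oracle computes a list $y_1,y_2,\dots$ of infinite binary sequences that includes every computable one [14].
- **(F2)** An oracle that computes a bounded DNC function is PA [15].
- **(F3)** A computably enumerable oracle that computes a DNC function computes the halting problem (Arslanov's criterion).
- **(F4)** Every nonempty class that is $\Pi^0_1$ relative to $F$ has a member $G$ such that each total function computable from $F$ and $G$ is bounded by an $F$-computable one [16].
- **(F5)** There are $\Pi^0_1$ classes of measure arbitrarily close to 1 that contain only Martin-Löf random sequences. A $\Pi^0_1$ class containing such a sequence has positive measure.

The next proof follows Jockusch's argument in [14].

**Lemma 9.** [Low ranks give DNC functions] *Let $h$ be a computable integer function with $1\le h(n)\le2^n$. Suppose that $A$ is not high and computes a ranking with $r(x[n])=O(h(n))$ for every computable $x$. Then $A$ computes a DNC function with $f(m)=O(h(m+1))$.*

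*Proof.* Take the strings in $X_{m+1}$ of rank at most $Ch(m+1)$, and let $V_m^C$ be the set of their second halves, read as binary numbers. Let $\psi(m)=\varphi_m(m)$ if this value is defined and below $2^{2^m}$, and leave $\psi(m)$ undefined otherwise. To compute $\psi_i(m)$, run $\psi(m)$ in parallel with $\varphi_i(0),\dots,\varphi_i(m)$. Output $\psi(m)$ if it finishes first, and 0 if all the others finish first.

Call $i$ *good* if for some $C$ we have $\psi_i(m)\in V^C_m$ for all large $m$ in the domain of $\psi_i$. This property is $\Sigma^0_2$ relative to $A$. If $\varphi_i$ is total, then $\psi_i$ is total and its values are the successive second halves of a computable sequence, so $i$ is good. If no other $i$ were good, totality would be both $\Sigma^0_2$ and $\Pi^0_2$ relative to $A$, and $A$ would be high.

So some $i$ with nontotal $\varphi_i$ is good, say with constant $C$. For this $i$, the functions $\psi_i$ and $\psi$ coincide on large arguments. Let $f(m)$ be the least natural number outside $V^C_m$. For large $m$ we have $f(m)\le Ch(m+1)<2^{2^m}$, hence $f(m)\ne\varphi_m(m)$. Correct the finitely many other values. ∎

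**Corollary 10.** *The following are equivalent: some $A$-master has rate $\sqrt T$; some $A$-master has reactive rate $T^{2/3}$; $A$ is high or PA. A computably enumerable oracle admits a consistent master, in either game, if and only if it is high.*

*Proof.* By Theorems 5 and 8 with $g\equiv1$, both rates amount to an $A$-computable ranking in which every computable sequence has bounded rank. Given the list of (F1), we obtain one by ranking $y_1[n],\dots,y_n[n]$ first. The converse is Lemma 9 with $h\equiv1$, followed by (F2).

For a high oracle, the sets $\{y_1[n],\dots,y_n[n]\}$ form a trace, so Theorem 5(ii) gives a consistent master. If a computably enumerable oracle that is not high had one, then by Theorem 5(i), Lemma 9 with $h(n)=2^n$, and (F3), it would compute the halting problem. It would then be high after all. ∎

For general oracles there is no such collapse. We use an effective form of localization forcing [5]; a hierarchy of trace sizes in set theory is due to Goldstern and Shelah [11]. The device of merging several possible oracles into one also appears in [12].

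**Theorem 11.** [Oracles with prescribed ranks] *Let $h_1\ge h_2\ge\cdots$ be uniformly computable, nondecreasing and unbounded integer functions with $1\le h_j(n)\le2^n$. There is an oracle $A$ such that:*

*(a) $A$ computes a ranking in which, for every computable $x$ and every $j$, we have $r(x[n])\le h_j(n)$ for all large $n$;*

*(b) for every $A$-computable trace there is a $j$ with $\limsup_n|S_{2n}|/h_j(n)>0$.*

*Proof.* The oracle will be the ranking itself. A *stem* $\sigma$ consists of orders on $X_1,\dots,X_{|\sigma|}$. Let $F$ be a finite set or tuple of infinite sequences, not necessarily computable. A stem $\tau$ *obeys* $(\sigma,F,j)$ if it extends $\sigma$ and gives $y[m]$ rank at most $h_j(m)$ for all $y\in F$ and $|\sigma|<m\le|\tau|$.

The triple is a *condition* if $|F|\le h_j(|\sigma|)$. In this case arbitrarily long stems obey it. A condition $(\tau,F',j')$ *extends* $(\sigma,F,j)$ if $\tau$ obeys the latter, $F'\supseteq F$ and $j'\ge j$. A stem that obeys the extension also obeys the original. Call $F$ *tame* if every total $F$-computable function is bounded by a computable one.

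We build a chain of conditions with tame $F$, starting with $F=\{0^\infty\}$, and let $A$ be the union of the stems. There will be countably many tasks. Some of them create countably many further tasks, and we interleave them all.

For (a), given $x$ and $j$, lengthen the stem sufficiently, add $x$ to $F$, and raise the last component to at least $j$. Tameness is preserved.

For (b), consider an oracle machine $\Phi$, whose output on input $n$ we read as a subset of $X_{2n}$. Write $\Phi^\tau(n)$ for its output if it halts using only the orders in $\tau$. Let $C_0=(\sigma_0,F_0,j_0)$ be the current condition.

*Case 1: for some $n$ and some extension $(\sigma,F_0\cup G,j)$ of $C_0$, tame or not, no stem that obeys the extension makes $\Phi$ halt on $n$.* With $n$, $\sigma$, $j$ and the length of the tuple $G$ fixed, such $G$ form a nonempty $\Pi^0_1$ class relative to $F_0$. By (F4) we may choose $F_0\cup G$ tame. Pass to this condition. Then $\Phi^A$ is not total.

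Assume from now on that Case 1 fails. For $\xi=(\sigma,k,j)$ with $k\ge1$, let $Q_\xi$ consist of the pairs $(z,G)$ of a sequence and a $k$-tuple of sequences such that
$$z[2n]\in\Phi^\tau(n)\quad\text{whenever $n\ge|\sigma|$, $\tau$ obeys $(\sigma,G,j)$, and $\Phi^\tau(n)$ is defined.}$$
This is a $\Pi^0_1$ class, uniformly in $\xi$. By compactness, so is its projection $P_\xi$ to the first coordinate. Call $\xi$ *admissible* if $\sigma$ obeys $C_0$, $j\ge j_0$ and $|F_0|+k\le h_j(|\sigma|)$. Admissibility is decidable from $F_0$.

*Case 2: $P_\xi$ has measure zero for every admissible $\xi$.* Given $\xi$ and a string $v$, search for a proper extension of $v$ that is a prefix of no member of $P_\xi$. For admissible $\xi$ the search ends. Its duration, set to 0 for inadmissible $\xi$, is a total $F_0$-computable function of $(\xi,v)$. By tameness it has a computable bound.

Now build a computable sequence $x$ by going through all $\xi$. Each time, run the search on the part of $x$ built so far, within the computable time bound. Adopt the extension if one is found, and append 0 otherwise. Then $x\notin P_\xi$ for all admissible $\xi$.

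Schedule the following task infinitely often. Given a later condition $(\sigma,F,j)$, lengthen $\sigma$ properly so that $\xi=(\sigma,|F|,j)$ is admissible. Since $(x,F)\notin Q_\xi$, there are $n\ge|\sigma|$ and a stem $\tau$ obeying $(\sigma,F,j)$ for which $\Phi^\tau(n)$ is defined and omits $x[2n]$. Pass to $(\tau,F,j)$. In the end, $\Phi^A$ misses $x$ infinitely often.

*Case 3: $P_\xi$ has positive measure for some admissible $\xi=(\sigma,k,j)$.* By (F5) and (F4), choose $(z,G^*)\in Q_\xi$ with $z$ Martin-Löf random and $F_0\cup G^*$ tame. Pass to $(\sigma,F_0\cup G^*,j)$, and schedule the following task infinitely often.

Given a later condition $(\sigma',F',j')$, lengthen $\sigma'$ properly so that $s=|\sigma'|$ satisfies $|F'|+k\le h_{j'}(s)$. Consider the sequences $y$ such that $(y,G)\in Q_\xi$ for some $G$ with $G[s]=G^*[s]$, where prefixes of tuples are taken entrywise. They form a $\Pi^0_1$ class containing $z$, which thus has measure $\mu>0$.

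This class has at least $\mu2^{4^n}$ distinct prefixes $y[2n]$, while $G[n]$ can take only $2^{k2^n}$ values. Take $n>s$ large, with $|F'|\le h_j(n)/2$, and put $M=\lfloor h_j(n)/(2k)\rfloor\le2^n$. By the pigeonhole principle there are pairs $(y_1,G_1),\dots,(y_M,G_M)\in Q_\xi$ such that the $y_i[2n]$ are distinct, the $G_i[n]$ are all equal, and $G_i[s]=G^*[s]$.

Extend $\sigma'$ to a stem $\sigma''$ as follows. At every new level $m$, rank the prefixes of $F'$ first and those of $G_1,\dots,G_M$ next. For $m\le n$ these are at most $|F'|+k\le h_j(m)$ strings. For $m>n$ they are at most $|F'|+kM\le h_j(m)$ strings. At the levels up to $s$, each $G_i$ agrees with $G^*$. So $\sigma''$ obeys $(\sigma',F',j')$ and every $(\sigma,G_i,j)$.

Make $\sigma''$ so long that $(\sigma'',F'\cup G_1\cup\dots\cup G_M,j')$ is a condition. It extends $C_0$. Since Case 1 fails, it is obeyed by some $\tau$ for which $\Phi^\tau(n)$ is defined. This $\tau$ obeys every $(\sigma,G_i,j)$, so $\Phi^\tau(n)$ contains all $M$ strings $y_i[2n]$. Pass to $(\tau,F',j')$, which keeps the tame set $F'$. In the end, $|\Phi^A(n)|\ge\lfloor h_j(n)/(2k)\rfloor$ for infinitely many $n$.

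If $\Phi^A(n)=S_{2n}$ for a trace, then only Case 3 can have occurred. This proves (b). ∎

**Corollary 12.** *Each of the following holds for some oracle $A$.*

*(i) $A$ computes a predictor that makes $O(\log N)$ errors on the first $N$ bits of every computable sequence, but no $A$-master is consistent, even with full observation.*

*(ii) Some $A$-master is consistent with full observation, but none is consistent with bandit feedback.*

*(iii) For a given unbounded gauge $g$, some bandit $A$-master has rate $\sqrt{Tg(T)}$, but no $A$-master has worst-case expected regret $o(\sqrt{Tg(T)})$ against every expert.*

*(iv) For a given rational $\alpha\in(\frac23,1)$, some $A$-master has reactive rate $T^\alpha$, but none has reactive rate $T^\beta$ with $\beta<\alpha$.*

*(v) Some bandit $A$-master has rate $\sqrt T\log T$, but no $A$-master has reactive rate $T^\beta$ with $\beta<1$.*

*Proof.* We apply Theorem 11.

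(i) Take $h_j(n)=2^n$. For $n=1,2,4,\dots$, predict the bits in positions $(2^{n/2},2^n]$ by a majority vote among those of the first $2^n$ strings of $X_n$ that fit the past. Each error removes at least half of the voters. So for large $n$ there are at most $n$ errors in this range, and $O(\log N)$ in total. A consistent master would give, by Theorem 5(i), a ranking whose first $\lceil2^{n/4}\rceil$ strings form a trace. This contradicts (b).

(ii) Take $h_j(n)=2^{\lfloor n/j\rfloor}$. Then (a) gives the condition of Theorem 5(i), and (b) excludes that of Theorem 5(ii).

(iii) Take $h_j=2^g$. Theorem 5(iii) gives the rate. A master with regret $o(\sqrt{Tg(T)})$ would give, by (2) and (3), a ranking with $\log r(x[n])=o(g(n))$ for every computable $x$. Since $g(2n)=O(g(n))$, its top entries would form a trace with $|S_{2n}|\le2^{g(n)/2}$, contradicting (b).

(iv) Take $h_j(n)=\lceil n^{3\alpha-2}\rceil$. Theorem 8 gives the rate. Suppose $T^\beta$ were attainable, where we may take $\beta\in(\frac23,\alpha)$ rational. By Theorem 8 we would get a trace of size $\lceil n^\gamma\rceil$ for a rational $\gamma$ strictly between $3\beta-2$ and $3\alpha-2$, contradicting (b).

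(v) Use the oracle of (iii) for $g(n)=\min\{n,\lceil\log_2(n+1)\rceil^2\}$. By Theorem 8, a reactive rate $T^\beta$ with $\beta<1$ would give a trace with $|S_n|\le n$, contradicting (b). ∎

## 6 Discussion

**Why the feedback matters.** The learner of [23] obtains its bandit guarantee from a full observation algorithm by exploring at a vanishing rate. When the experts can be listed, this costs speed but not consistency. Corollary 12(ii) shows that in general it can cost consistency as well. With full observation, a master can run many learning rates side by side, so each expert may be caught up with at its own pace. With bandit feedback, a single exploration schedule must serve all experts. Lemma 3(ii) turns the master's regret against one constant expert into a bound valid for all of them, and an oracle may be unable to compute any such bound.

**Limits and open problems.** Our masters handle doubly exponentially many candidates, so the results concern computability and not efficiency. The correspondence between $n$ steps and $2^n$ bits rests on the count of histories, and we make no claim for real-valued losses or unbounded observations. Theorem 11 uses computable bounds, which leaves open whether every real number in $(\frac12,1)$ is the optimal regret exponent of some oracle. Finally, Theorem 8 assumes a constant recovery cost $c$. It would be interesting to find the corresponding condition when this cost grows with time, as in the heaven-hell variant of [23].
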